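\documentclass[aps,pra,twocolumn,nofootinbib,10pt]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Cr}{C_{\mathrm{r}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rE}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Elementary proof of the secure extraction rate of incoherent strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayashi and Zhu determined the maximum rate at which incoherent strategies extract secure uniform random numbers from many copies of a finite-dimensional state whose purification belongs to an eavesdropper. It is the relative entropy of coherence. We give a short proof based on linear algebra and Chebyshev's inequality, in which one truncation of the purification serves for both directions. The direct part holds for every universal 2 hash function. The converse part is an explicit test for the eavesdropper. It covers all incoherence-preserving operations whose environment she receives, and it yields the strong converse. The proof needs neither the continuity of the conditional entropy nor the monotonicity of the quantum relative entropy.
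\end{abstract}

\maketitle

The output of a quantum random number generator is useful for cryptography only if it is nearly uniform and nearly independent of an eavesdropper, Eve. A cautious user, Alice, therefore assumes that Eve holds a purification of the source. Hayashi and Zhu \cite{HZ} asked how many secure bits per copy Alice can obtain when she is unable to create coherence. Their main theorem states that the answer is the relative entropy of coherence \cite[Theorem 2]{HZ}. They also showed that the answer is the same for incoherent unitaries and for general incoherence-preserving operations, provided that the environment of the operation goes to Eve.

Their proof rests on several general theorems. The direct part invokes privacy amplification for arbitrary classical-quantum states. The converse part combines the continuity of the conditional entropy \cite{AF}, a lower bound on the relative entropy of entanglement, and the monotonicity of the quantum relative entropy \cite{Lindblad}. Later treatments \cite{ZLYCW,HFW} obtain finer results through one-shot entropies and coherence distillation. In particular, Ref.~\cite{HFW} established the strong converse.

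In this paper we prove the theorem, its extension, and the strong converse without these tools. The main observation is that the truncated purification arises from a maximally entangled vector by applying a matrix $K$ on Eve's side. Without $K$, Eve could read Alice's output perfectly, whichever incoherence-preserving operation Alice used. Passing this perfect measurement through $K$ gives a test that exposes any output that is too long. For the direct part, we apply the familiar collision computation \cite{ILL,RK} to the same vector. Appendix~\ref{app:relation} compares the argument with earlier ones. The separate results of Ref.~\cite{HZ} on a constrained eavesdropper and on error exponents are not treated here.

All systems are finite dimensional, logarithms have base 2, and $\|\cdot\|$ denotes the norm of a vector or the operator norm of a matrix. Each of Alice's systems has a computational basis, and composite systems carry the product basis. A completely positive trace-preserving (CPTP) map is \emph{incoherence-preserving} if it sends diagonal states to diagonal states. The relative entropy of coherence is \cite{Aberg,BCP}
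\begin{equation}
\Cr(\rho)=S(\rho^{\diag})-S(\rho)\ge 0,
\end{equation}
where $S$ is the von Neumann entropy and $\rho^{\diag}$ is obtained by deleting the off-diagonal entries of $\rho$.

Let Alice hold $\rho^{\otimes n}$ on $\cH_A^{\otimes n}$. Isometries on Eve's side affect none of the quantities of interest, so we may fix the purification
\begin{equation}\label{eq:psi}
\ket{\psi}=\sum_x \ket{x}\otimes M\ket{x},\qquad
M:=\sqrt{(\rho^{\mathrm T})^{\otimes n}},
\end{equation}
whose second factor is Eve's system $E$. An \emph{incoherent strategy} starts with an incoherence-preserving map $\Lambda$ with Stinespring isometry $V:\cH_A^{\otimes n}\to\cH_Y\otimes\cH_{E'}$, and $E'$ is handed to Eve. Alice then measures $Y$ in the computational basis. Her output is $F(y)\in\{1,\dots,L\}$, where $y$ is the outcome and $F$ is an independently chosen random function. This description includes an incoherent unitary acting on the system and an ancilla in the state $\ket{0}$, in which case $E'$ is trivial. It also includes leaving a subsystem unmeasured, since $F$ may ignore part of $y$. We call $F$ \emph{universal 2} if $\mathbb{P}\{F(y)=F(y')\}\le 1/L$ whenever $y\ne y'$ \cite{CW}. A uniformly random function is an example.

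It is convenient to define the security measure for any input vector $\ket{\phi}$. Expand
\begin{equation}
(V\otimes I_E)\ket{\phi}=\sum_y\ket{y}\otimes\ket{w_y},
\end{equation}
where the vectors $\ket{w_y}$ belong to $E'E$. For a value $f$ of $F$, put
\begin{gather}
\omega_z:=\sum_{y:f(y)=z}\proj{w_y},\qquad \omega:=\sum_{z=1}^L\omega_z,\\
D_z:=\omega_z-\frac{\omega}{L},\qquad d_1(\phi):=\sum_{z=1}^L\|D_z\|_1 .
\end{gather}
Thus $d_1(\phi)$ is the trace norm of the difference between the real state $\sum_z\proj{z}\otimes\omega_z$ and the ideal state $(I/L)\otimes\omega$. As in Ref.~\cite{HZ}, the rate of a sequence of strategies with output sizes $L_n$ is $\liminf_n \frac1n\log L_n$. The extraction rate $R(\rho)$ is the supremum of the rates of all sequences with $\rE_F\, d_1(\psi)\to0$.

We first bound $d_1$ from both sides for vectors of the form
\begin{equation}\label{eq:phi}
\ket{\phi}=\sum_{x\in\cT}\ket{x}\otimes K\ket{x},\qquad 0<\|\phi\|\le1,
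\end{equation}
where $\cT$ is any set of basis labels and $K$ is any matrix. We write $P:=\sum_{x\in\cT}\proj{x}$.

\begin{lemma}\label{lem:direct}
Let $\ket{\phi}$ be as in \eqref{eq:phi}. If $\Lambda$ is the identity and $F$ is universal 2, then
\begin{equation}
\rE_F\, d_1(\phi)\le\Bigl(L\,(\rank K)\max_{x\in\cT}\|K\ket{x}\|^2\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Here $\ket{w_x}=K\ket{x}$ for $x\in\cT$, and $\ket{w_x}=0$ otherwise. Each $D_z$ is supported on the range of $K$, so these matrices have at most $L\rank K$ nonzero eigenvalues in total. The Cauchy--Schwarz inequality gives $d_1(\phi)^2\le L(\rank K)\sum_z\tr D_z^2$. Moreover,
\begin{align}
\sum_z\tr D_z^2&=\sum_z\tr\omega_z^2-\frac1L\tr\omega^2\nonumber\\
&=\sum_{x,x'}\Bigl(\delta_{f(x),f(x')}-\frac1L\Bigr)|\langle w_x|w_{x'}\rangle|^2 .
\end{align}
The terms with $x\ne x'$ have nonpositive expectation. The others sum to at most $\sum_x\|w_x\|^4\le\max_x\|w_x\|^2$, because $\sum_x\|w_x\|^2\le1$. Finally, $(\rE_F\, d_1)^2\le\rE_F\, d_1^2$.
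\end{proof}

\begin{lemma}\label{lem:converse}
Let $\ket{\phi}$ be as in \eqref{eq:phi}. For every incoherence-preserving $\Lambda$ and every function $f$,
\begin{equation}
\tfrac12 d_1(\phi)\ge\|\phi\|^2-2\bigl(|\cT|\,\|K\|^2/L\bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Omit $K$ from \eqref{eq:phi} and expand
\begin{equation}
\sum_{x\in\cT}V\ket{x}\otimes\ket{x}=\sum_y\ket{y}\otimes\ket{g_y}.
\end{equation}
The reduced operator of this vector on $Y$ has entries $\langle g_{y'}|g_y\rangle$. It equals $\Lambda(P)$, which is diagonal and has trace $|\cT|$. Hence the $\ket{g_y}$ are mutually orthogonal, and $\sum_y\|g_y\|^2=|\cT|$. Since $V$ and $K$ act on different systems, $\ket{w_y}=K\ket{g_y}$, where $K$ now stands for $I_{E'}\otimes K$.

Let $\Pi_z$ project onto the span of $\{\ket{g_y}:f(y)=z\}$, so that $\sum_z\Pi_z\le I$. Given $t>0$, let $W_z$ be the spectral projector of $K\Pi_zK^\dagger$ for the eigenvalues greater than $t$. By this definition,
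\begin{equation}\label{eq:test}
tW_z\le K\Pi_zK^\dagger,\qquad \|(I-W_z)K\Pi_z\|^2\le t .
\end{equation}
The first relation gives $\sum_zW_z\le KK^\dagger/t$. As $\tr\omega\le1$,
\begin{equation}\label{eq:ideal}
\frac1L\sum_z\tr W_z\omega\le\frac{\|K\|^2}{tL}.
\end{equation}
The second relation, applied to $\ket{w_y}=K\Pi_{f(y)}\ket{g_y}$, gives
\begin{equation}\label{eq:real}
\sum_z\tr(I-W_z)\omega_z\le t\sum_y\|g_y\|^2=t|\cT| .
\end{equation}
Now $\|D_z\|_1\ge\tr(2W_z-I)D_z$ and $\sum_zD_z=0$. Therefore
\begin{equation}
\tfrac12d_1(\phi)\ge\sum_z\tr W_zD_z\ge\|\phi\|^2-t|\cT|-\frac{\|K\|^2}{tL}.
\end{equation}
Choose $t=\|K\|/\sqrt{|\cT|L}$.
\end{proof}

To apply the lemmas, we truncate $\ket{\psi}$ with the usual typical projectors \cite{Schumacher}. Put $h:=S(\rho^{\diag})$, $s:=S(\rho)$, and $\gamma:=n^{2/3}$. Let $\cT$ consist of those $x$ for which
\begin{equation}
p(x):=\langle x|\rho^{\otimes n}|x\rangle=\|M\ket{x}\|^2
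\end{equation}
lies in $[2^{-nh-\gamma},2^{-nh+\gamma}]$. Let $Q$ be the spectral projector of Eve's state $M^2$ for the interval $[2^{-ns-\gamma},2^{-ns+\gamma}]$. Then $\ket{\phi}:=(P\otimes Q)\ket{\psi}$ is given by the sum in \eqref{eq:phi} with $K=QM$. The numbers $p(x)$ sum to one, and so do the eigenvalues of $M^2$. Consequently,
\begin{equation}\label{eq:four}
\begin{aligned}
\rank K&\le2^{ns+\gamma},& \|K\ket{x}\|^2&\le2^{-nh+\gamma},\\
|\cT|&\le2^{nh+\gamma},& \|K\|^2&\le2^{-ns+\gamma},
\end{aligned}
\end{equation}
where $x\in\cT$. The first row is what Lemma~\ref{lem:direct} needs, and the second row is what Lemma~\ref{lem:converse} needs.

By Chebyshev's inequality, the truncation error $\epsilon_n:=\|\psi-\phi\|$ satisfies
\begin{equation}\label{eq:eps}
\epsilon_n^2=1-\|\phi\|^2\le\sum_{x\notin\cT}p(x)+\tr(I-Q)M^2\to0 .
\end{equation}
The real and ideal states are images of the input under two CPTP maps. So, for every strategy,
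\begin{equation}\label{eq:close}
|d_1(\psi)-d_1(\phi)|\le2\bigl\|\proj{\psi}-\proj{\phi}\bigr\|_1\le4\epsilon_n .
\end{equation}
These two routine estimates are spelled out in Appendix~\ref{app:facts}. We thus arrive at the theorem of Hayashi and Zhu, together with its strong converse.

\begin{theorem}\label{thm:main}
Every finite-dimensional state $\rho$ satisfies
\begin{equation}
R(\rho)=\Cr(\rho).
\end{equation}
This rate is attained by measuring in the computational basis and applying any universal 2 hash functions of suitable output sizes. Every sequence of incoherent strategies with a larger rate has $\rE_F\, d_1(\psi)\to2$.
\end{theorem}

\begin{proof}
Write $C:=\Cr(\rho)=h-s$, and take $n$ so large that $\epsilon_n<1$. Insert \eqref{eq:four}--\eqref{eq:close} into the two lemmas. For the measurement followed by universal 2 hashing, we get
\begin{equation}\label{eq:upper}
\rE_F\, d_1(\psi)\le4\epsilon_n+\bigl(L\,2^{-nC+2\gamma}\bigr)^{1/2}.
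\end{equation}
For every incoherence-preserving $\Lambda$ and every $f$, we get
\begin{equation}\label{eq:lower}
d_1(\psi)\ge2-6\epsilon_n-4\bigl(2^{nC+2\gamma}/L\bigr)^{1/2}.
\end{equation}
The choice $L_n=\max\{1,\lfloor2^{nC-3\gamma}\rfloor\}$ has rate $C$. It is secure by \eqref{eq:upper} and the fact that $d_1=0$ when $L=1$, and so is any smaller choice. If the rate exceeds $C$, the right-hand side of \eqref{eq:lower} tends to 2, which is the largest possible value of $d_1$.
\end{proof}

The optimal strategy uses no operation before the measurement. Hence the rate is unchanged if Alice is restricted to incoherent unitaries, or to any other class of incoherence-preserving operations that contains the identity.

The theorem of Ref.~\cite{HZ} also expresses the rate as a maximal conditional entropy. There this expression is a step toward the rate formula, whereas here it is a consequence. Suppose that the output of $\Lambda$ is divided into two systems, $Y=A'B$. Let $H(A'|E'E):=S(A'E'E)-S(E'E)$, evaluated on $(V\otimes I_E)\ket{\psi}$.

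\begin{theorem}\label{thm:entropy}
For every finite-dimensional $\rho$ and every $n\ge1$,
\begin{equation}
\frac1n\max_\Lambda H(A'|E'E)=\Cr(\rho)=R(\rho).
\end{equation}
The maximum may be taken over all incoherence-preserving maps on the $n$ copies, or only over incoherent unitaries with an ancilla in the state $\ket{0}$.
\end{theorem}

\begin{proof}
Let $\sigma:=\Lambda(\rho^{\otimes n})$. Since the state of $A'BE'E$ is pure,
\begin{equation}\label{eq:cond}
H(A'|E'E)=S(\sigma_B)-S(\sigma)\le\Cr(\sigma).
\end{equation}
Here we used $S(\sigma_B)\le S(\sigma_B^{\diag})\le S(\sigma^{\diag})$; see Appendix~\ref{app:facts}. The map $\Lambda^{\otimes m}$ is incoherence-preserving, as it sends each basis state to a product of diagonal states. It leaves Eve with a purification of $\sigma^{\otimes m}$, after which Alice can run any strategy for $\sigma^{\otimes m}$. Thus $R(\sigma)\le R(\rho^{\otimes n})$, and Theorem~\ref{thm:main} yields
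\begin{equation}\label{eq:mono}
\Cr(\sigma)\le\Cr(\rho^{\otimes n})=n\Cr(\rho).
\end{equation}
For the generalized CNOT gate $\ket{x,0}\mapsto\ket{x,x}$, which is an incoherent unitary, we have $\sigma_B=(\rho^{\diag})^{\otimes n}$ and $S(\sigma)=nS(\rho)$. So the bound $n\Cr(\rho)$ is attained.
\end{proof}

{\it Conclusion:\quad}
We have reduced the secure extraction rate of a finite-dimensional memoryless source to four numbers attached to one truncated purification. The rank and the largest typical column norm of $K$ give the direct part. The operator norm of $K$ and the number of typical columns give the strong converse. The restriction on Alice's operations enters the proof of Theorem~\ref{thm:main} only once, through the fact that $\Lambda(P)$ is diagonal. The monotonicity \eqref{eq:mono} of the relative entropy of coherence, on which the original proof relies, follows as a by-product.

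\appendix

\section{Elementary estimates}\label{app:facts}

For completeness, we verify the three textbook facts used above.

{\it Proof of \eqref{eq:eps}:\;}
The equality holds because $P\otimes Q$ is a projector. The inequality follows from $I-P\otimes Q\le(I-P)\otimes I+I\otimes(I-Q)$. When $x$ is drawn from $p$, the variable $-\log p(x)$ is a sum of $n$ independent, identically distributed terms with mean $h$ and finite variance. Chebyshev's inequality gives $\sum_{x\notin\cT}p(x)=O(n/\gamma^2)=O(n^{-1/3})$. The eigenvalues of $M^2$ form a product distribution with entropy $s$ per factor, so the same bound holds for $\tr(I-Q)M^2$.

{\it Proof of \eqref{eq:close}:\;}
A CPTP map preserves the traces of the positive and negative parts of a Hermitian matrix and maps both to positive matrices. So it cannot increase the trace norm of that matrix. The triangle inequality then gives the first bound. For the second, write $\proj{\psi}-\proj{\phi}=\ket{\psi}\langle\psi-\phi|+\ket{\psi-\phi}\langle\phi|$. Each term has trace norm at most $\epsilon_n$.

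{\it Entropy of the diagonal:\;}
The diagonal of a state $\tau$ is obtained from its eigenvalues by a doubly stochastic matrix. The concavity of the scalar function $-u\log u$ therefore gives $S(\tau)\le S(\tau^{\diag})$, and in particular $\Cr\ge0$. The inequality $S(\sigma_B^{\diag})\le S(\sigma^{\diag})$ compares the Shannon entropies of a distribution $q(a,b)$ and its marginal $q(b)$. It follows from $q(a,b)\le q(b)$.

\section{Relation with earlier proofs}\label{app:relation}

The connection between $\Cr$ and privacy predates Ref.~\cite{HZ}. It underlies the distillation protocol of Winter and Yang \cite{WY}, and Yuan et al.\ \cite{YZGM} identified $\Cr$ with Eve's conditional entropy of the measurement outcome.

No novelty is claimed for the technique of the direct part. Lemma~\ref{lem:direct} is the collision argument of the leftover hashing lemma \cite{ILL}, in the form with a rank factor due to Renner and K\"onig \cite{RK}. Truncating with typical projectors before such an estimate is also standard. Since Eve's conditional states are pure here, the single projector $Q$ suffices on her side. We need none of the conditional R\'enyi entropies or the pinching used in Ref.~\cite{HZ}.

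The main simplification is in the converse. The shortest earlier route that we know streamlines Ref.~\cite{HZ} by means of the identity of Ref.~\cite{YZGM}. It bounds the output length by the conditional entropy of the output, passes from the output to the measurement outcome, and ends with $\Cr(\Lambda(\rho^{\otimes n}))\le n\Cr(\rho)$. This is brief to write, but its first step is the Alicki--Fannes inequality \cite{AF}. For general $\Lambda$, its last step is the monotonicity of the quantum relative entropy \cite{Lindblad}. It gives only the weak converse. Lemma~\ref{lem:converse} replaces the whole chain, including the proofs of these two theorems.

The strong converse itself is not new. Hayashi, Fang, and Wang \cite{HFW}, building on Zhao et al.\ \cite{ZLYCW}, proved it for the purified distance. They convert extraction into coherence distillation by Uhlmann's theorem and then use the asymptotics of quantum hypothesis testing. Their method also gives the exact second-order term, which ours does not. For a fixed classical-quantum source, strong converses for arbitrary hash functions follow from smooth entropies \cite{SD,RT}. Closest in spirit to Lemma~\ref{lem:converse} is the argument of Shen, Gao, and Cheng \cite{SGC}, adapted by Regula and Cheng \cite{RC}, which also bounds the trace distance by an explicit test. That test is a pretty good measurement, and it is analyzed on average over a universal hash family. The test \eqref{eq:test} works for each function $f$ and deals with the preceding operation $\Lambda$ in the same step.

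Two further ideas have precedents. The product $|\cT|\,\|K\|^2$ reflects the operator inequality $\tr_E\proj{\phi}\le\|K\|^2P$, a bound of the kind that defines the max-relative entropy \cite{Datta}. The derivation of \eqref{eq:mono} from an operational theorem follows the example of Bjelakovi\'c and Siegmund-Schultze \cite{BS}, who deduced the monotonicity of the relative entropy from the quantum Stein lemma.

\end{document}
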